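# A Short Proof That Each Prediction-Sharing Contract Can Be Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competing firms can exchange what they learn in training, what they predict at inference time, both, or neither. The main result of Gafni, Gradwohl and Tennenholtz is that each of these four contracts is, in a suitable setting, the unique individually rational and Pareto-optimal one. We give a short, self-contained proof of all four parts. Three are read off a single $2\times2$ matrix, using strict dominance and one best-response inequality. The fourth compares three payoff vectors. It needs new parameters, because the contract is not individually rational at those of the original proof.

## 1 Introduction

A bank that sees a rival's credit predictions makes better loans, but a bank that reveals its own predictions faces a better rival. Which exchanges will both banks accept? And does it matter whether the exchange happens during training or during inference?

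Gafni, Gradwohl and Tennenholtz [2] showed that it does. They compare four contracts, *no-sharing*, *train-sharing*, *infer-sharing* and *full-sharing*, and ask which are individually rational and Pareto optimal (IRPO). Their Theorems 1–4 give each contract a setting in which it is uniquely IRPO. The proofs compute posteriors and equilibrium utilities in a number of separate regimes.

Most of this computation can be avoided. In the lending setting, a rival can halve the value of a group of customers, but cannot change its sign. We therefore record only the value of each group, and argue mostly from signs.

### 1.1 Our Contribution

We prove Theorems 1–4 of [2], with the same numbering. Our proofs also cover mixed equilibria.

- *No-sharing* and *train-sharing* follow from one dominance argument (Lemma 3), which leaves a single decision of the weaker firm undetermined. The two theorems differ only in whether the correlation affects that decision.
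- *Full-sharing* follows from one best-response inequality (Lemma 4). The original proof separates symmetric from asymmetric equilibria under no-sharing, and assumes symmetric play under train-sharing. We bound all these equilibria at once, without finding them.
- *Infer-sharing* follows from a table with three rows. Our example also repairs the original proof, in which one firm strictly loses from the contract (Appendix B).

### 1.2 Related Work

The models and theorems are due to [2], and we know of no other proof. Our comments concern its arXiv version. We keep four of its ideas, and prove each where it is used:

- the comparison of infer-sharing with full-sharing;
- the stronger firm's loss when both firms follow its signal;
- the weaker firm's exit when correlation is high;
- the play in the two hypotheses model under the contracts other than infer-sharing.

The two-to-one dominance test of Appendix B appears in the opening example of [3]. For data sharing between competitors in other market models, see [1, 4].

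## 2 Model

**Information.** Nature draws a world, which fixes the joint law of a label $t\in\{0,1\}$ and inference-time signals $X\in\{A,B\}$ and $x\in\{a,b\}$. Firm $i$ receives a training signal $w_i$ about the world. Under no-sharing ($ns$), Firm 1 sees $(w_1,X)$ and Firm 2 sees $(w_2,x)$. The firms also exchange $w_1,w_2$ under train-sharing ($ts$), exchange $X,x$ under infer-sharing ($is$), and exchange everything under full-sharing ($fs$). They then simultaneously choose actions in $\{0,1\}$.

**Utilities.** With *significant-action* utilities, action 0 pays nothing. Action 1, which we call lending, pays $R\ge0$ if $t=1$ and $-C\le0$ if $t=0$. With *matching* utilities, an action pays 1 if it equals $t$ and 0 otherwise. In both cases payoffs are halved when the firms choose the same action. Firm $i$'s utility $u_i$ is its expected payoff given $w_i$.

**Comparing contracts.** Write $c\succeq c'$ if, at every $(w_1,w_2)$, some Bayesian equilibrium of $c$ gives both firms at least as much as every equilibrium of $c'$. This relation is transitive. Two contracts are *equivalent* if each dominates the other.

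A contract $c$ is *individually rational* (IR) if $c=ns$ or $c\succeq ns$. It is *Pareto optimal* if every contract that dominates it is equivalent to it. It is *uniquely IRPO* if it has both properties and every other contract with both is equivalent to it. Equivalent contracts have to be identified in [2] as well, since $ns$ and $ts$ are equivalent in the setting of its Theorem 1.

**Lemma 1.** *An IR contract $c$ that dominates every other IR contract is uniquely IRPO.*

*Proof.* Any other contract that dominates $c$ is IR by transitivity, so it is equivalent to $c$. Any other IRPO contract is dominated by $c$, so it too is equivalent to $c$. ∎

We allow mixed equilibria. Every domination proved below has a pure witness, so the theorems also hold when only pure equilibria are admitted, as in [2].

## 3 Contracts in the Correlation Model

Here utilities are significant-action and the label is uniform. Signals $A$ and $a$ predict $t=1$. Given either label, the firms' signals are correct with known probabilities $\alpha\ge\beta\ge\frac12$ and have Pearson correlation $\theta$. The correlation has prior $\pi_\theta$. It is determined by $(w_1,w_2)$, but is independent of each $w_i$ alone.

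The probability that Firm 1 is wrong and Firm 2 is right is
$$q=\beta(1-\alpha)-\theta\sqrt{\alpha(1-\alpha)\beta(1-\beta)}\in[0,1-\alpha].$$
Given $t=1$, the cells $Aa,Ab,Ba,Bb$ have probabilities $\beta-q,\ \alpha-\beta+q,\ q,\ 1-\alpha-q$. Given $t=0$, the list is reversed. So the contribution $v_{Xx}$ of cell $Xx$ to a sole lender's profit is given by
$$
2\begin{pmatrix}v_{Aa}&v_{Ab}\\ v_{Ba}&v_{Bb}\end{pmatrix}
=\begin{pmatrix}R(\beta-q)-C(1-\alpha-q)&R(\alpha-\beta+q)-Cq\\ Rq-C(\alpha-\beta+q)&R(1-\alpha-q)-C(\beta-q)\end{pmatrix}.\tag{1}
$$
A firm that lends in a cell of value $v$ collects $v(1-y/2)$, where $y$ is the probability that its rival lends there.

If $R=C$ and $R(2\alpha-1)=0$, the matrix vanishes and all contracts are equivalent. We set this trivial case aside. We write $v^+=\max\{v,0\}$.

### 3.1 Warm-Up: Shared Inference-Time Signals

As in the proof of [2, Lemma 2], under $is$ a firm ignores its own training signal, which says nothing about $\theta$. Only Theorem 2 relies on this convention, and Section 5 shows that it is needed there.

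**Lemma 2.** *Every equilibrium of $fs$ gives each firm $F=\frac12\sum_{X,x}E[v_{Xx}^+]$. Every equilibrium of $is$ gives each firm at most $F$.*

*Proof.* Under $fs$ both firms know the cell and its value. By strict dominance, both lend if the value is positive and neither lends if it is negative. Under $is$ the same holds with $E[v_{Xx}]$ in place of $v_{Xx}$, and $(E[v_{Xx}])^+\le E[v_{Xx}^+]$. ∎

### 3.2 Private Inference-Time Signals

We need two lemmas. The first applies when Firm 1's signal determines the sign of each cell. Put $\delta=\frac12v_{Aa}+v_{Ba}$.

**Lemma 3.** *Suppose that for all $q\in[0,1-\alpha]$,*
$$v_{Aa}>0,\qquad v_{Ab}>0,\qquad v_{Ba}<0,\qquad \tfrac12v_{Ab}+v_{Bb}<0.\tag{2}$$
*Then the equilibria of $ns$ and $ts$ are exactly the following. Firm 1 lends on $A$ and not on $B$. Firm 2 does not lend on $b$, and lends on $a$ with a probability $y$ that maximizes $yE[\delta]$ under $ns$, or $y\delta$ under $ts$. The utilities are*
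$$u_1=E\big[v_{Ab}+(1-\tfrac y2)v_{Aa}\mid w_1\big],\qquad u_2=E[y\delta\mid w_2].\tag{3}$$
*Moreover, neither $is$ nor $fs$ is IR.*

*Proof.* Row $A$ is positive and row $B$ is negative. So for any firm that sees $X$, it is strictly dominant to lend exactly when $X=A$. Under $ns$ and $ts$, lending is then worth $\frac12v_{Ab}+v_{Bb}<0$ to Firm 2 on $b$, and $\delta$ on $a$. This gives the equilibria and (3). Under $is$ and $fs$ both firms see $X$, so Firm 1 earns $\frac12E[v_{Aa}+v_{Ab}]$, strictly less than in (3). ∎

The second lemma holds for all parameters. For a column $x$, let
$$M_x=v_{Ax}+v_{Bx},\qquad F_x=\tfrac12E[v_{Ax}^++v_{Bx}^+].$$
By (1), $M_x$ does not depend on $\theta$. Also $M_x\le2F_x$ and $F_a+F_b=F$. The lemma says that lending on a whole column never earns Firm 1 more than full-sharing does in that column.

**Lemma 4.** *In an equilibrium of $ns$, let $y_x=y_x(w_2)$ be the probability that Firm 2 lends on $x$. Then $M_x(1-y_x/2)\le F_x$.*

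*Proof.* If $M_x\le F_x$, this follows from $F_x\ge0$. Suppose $M_x>F_x$. A lender collects at least $v-v^+/2$ from a cell of value $v$, so lending on $x$ earns Firm 2 at least $M_x-F_x>0$. Hence $y_x=1$, and the left side is $M_x/2\le F_x$. ∎

We can now state the three results for this model. Their proofs are in Appendix A.

**Theorem 1.** *Let $R=C$. For every prior and all accuracies, $ns$ is uniquely IRPO and is equivalent to $ts$.*

**Theorem 2.** *Let $\alpha=\beta$. For every prior and all $R,C$, the contract $fs$ dominates every other contract, and so is uniquely IRPO.*

The statement in [2] lists separately the case in which $fs$ is equivalent to $ns$.

**Theorem 3.** *On a nonempty open set of parameters $(\pi_\theta,\alpha,\beta,R,C)$, the only IRPO contract is $ts$.*

Here priors carry the weak topology. The idea behind Theorems 1 and 3 is visible in (3): training information matters only through the sign of $\delta$. When $R=C$, that sign is known in advance. When $\delta$ is positive on average but sometimes negative, learning it lets Firm 2 withdraw, which helps both firms.

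## 4 Contracts in the Two Hypotheses Model

Here utilities are matching. Hypothesis I holds with probability $\pi_I$, and Hypothesis II holds otherwise. Firm 1's training signal reveals the hypothesis, and Firm 2's reveals nothing. Given parameters $\kappa,\lambda,\mu$, put
$$\ell=(1-\kappa)\lambda,\qquad m=(1-\kappa)\mu,\qquad n=(1-\kappa)(1-\lambda-\mu),$$
so that $\kappa+\ell+m+n=1$. The label and signals have the following law.

| Probability | $\kappa$ | $m$ | $\ell$ | $n$ |
|---|---|---|---|---|
| Label $t$ | 1 | 0 | 0 | 0 |
| Signals under I | $Aa$ | $Ba$ | $Ab$ | $Bb$ |
| Signals under II | $Ba$ | $Aa$ | $Ab$ | $Bb$ |

This is the law used in the proofs of [2, Appendix C]. (The caption of its Figure 1 omits the change in column $m$. That change is forced by its definition of Hypothesis II, under which $Ba$ occurs exactly when $t=1$.)

**Theorem 4.** *The only IRPO contract is $is$ whenever*
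$$0<\pi_I<\kappa,\qquad 0<\ell<\kappa,\qquad 2\kappa<\min\{m,n\}.\tag{4}$$
*These conditions define an open set containing $(\pi_I,\kappa,\lambda,\mu)=(0.05,\,0.1,\,0.05,\,0.5)$.*

The proof is in Appendix B. The idea is to make Hypothesis I rare, so that under $is$ Firm 2 bets on II. When the bet is right, both firms serve customers whom they would otherwise miss. When it is wrong, Firm 1 profits from Firm 2's mistakes. Full-sharing would remove these mistakes, and Firm 1 rejects it under Hypothesis I.

## 5 Discussion

We close with two remarks on scope.

- **The convention of Section 3.1 is necessary.** Take $\alpha=\beta=\frac34$, $R=12$ and $C=52$. Let $w_1,w_2$ be independent uniform signs, with $q=\frac14$ if they agree and $q=0$ otherwise. Then $v_{Aa}$ is $3$ or $-2$ respectively, and no other cell is positive. Each firm gets $\frac34$ under $fs$ and $\frac14$ under $is$. It gets $0$ under $ns$ and $ts$, since the two lending plans in the proof of Theorem 2 have negative payoffs. So $fs$ is the only IRPO contract.

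  Without the convention, $is$ has a further equilibrium. Firm 1 lends only on $Aa$ with $w_1=+$, and Firm 2 only on $Aa$ with $w_2=-$. The lending types earn $1>\frac34$, and the other types would earn $-\frac14$ by lending on $Aa$. Then $fs$ no longer dominates $is$.

- **All four theorems assume infinite training data**, as they do in [2]. We do not treat that paper's one-sample variant or its simulations.

## A Proofs for the Correlation Model

**Proof of Theorem 1.** With $R=C$, equation (1) becomes
$$v_{Aa}=-v_{Bb}=\tfrac R2(\alpha+\beta-1),\qquad v_{Ab}=-v_{Ba}=\tfrac R2(\alpha-\beta).$$

If $\alpha>\beta$, then $v_{Aa}\ge v_{Ab}>0$, so (2) holds and neither $is$ nor $fs$ is IR. Since $\delta$ is constant, every equilibrium of $ns$ or $ts$ gives Firm 2 the utility $\delta^+$. Under either contract, the best equilibrium for Firm 1 has $y=1$ if $\delta>0$ and $y=0$ otherwise. So $ns$ and $ts$ are equivalent, and Lemma 1 applies.

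If $\alpha=\beta$, the only nonzero cells are $v_{Aa}>0>v_{Bb}$. Under every contract, strict dominance makes both firms lend in $Aa$ and neither in $Bb$. All four contracts are then equivalent. ∎

**Proof of Theorem 2.** By Lemmas 1 and 2, it suffices to show that no equilibrium of $ns$ or $ts$ gives a firm more than $F$. Given $(w_1,w_2)$, the game under $ts$ is the game under $ns$ with a known correlation. So the bound for $ts$ follows by averaging the bound for $ns$. By symmetry, we need only consider Firm 1 under $ns$.

Write $d=v_{Ab}=v_{Ba}=(R-C)q/2$. If $R\ge C$, then $v_{Aa}$ and $d$ are nonnegative with positive sum, so the firms lend on $A$ and $a$. If $R<C$, then $d$ and $v_{Bb}$ are nonpositive with negative sum, so they do not lend on $B$ or $b$.

In both cases $y_a\ge y_b$, and Firm 1's strategy is a mixture of three plans. Lemma 4 bounds their payoffs given $(w_1,w_2)$.

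- Never lending pays $0$.
- Always lending pays $M_a(1-\frac{y_a}2)+M_b(1-\frac{y_b}2)\le F_a+F_b$.
- Lending only on $A$ pays
$$v_{Aa}(1-\tfrac{y_a}2)+d(1-\tfrac{y_b}2)=M_a(1-\tfrac{y_a}2)+\tfrac d2(y_a-y_b)\le F_a+\tfrac12d^+.$$

Since $\frac12E[d^+\mid w_1]=\frac12E[v_{Ab}^+]\le F_b$, each plan has utility at most $F$. ∎

**Proof of Theorem 3.** Suppose that (2) holds and
$$0<E[\delta]<E[\delta^+].\tag{5}$$
By Lemma 3, neither $is$ nor $fs$ is IR, and $y=1$ under $ns$. Under $ts$ we have $y=0$ on the event $\delta<0$, which has positive probability by (5). So by (3), moving from $ns$ to $ts$ strictly raises $u_1$, and raises $u_2$ from $E[\delta]$ to $E[\delta^+]$. By Lemma 1, $ts$ is the only IRPO contract.

The inequalities in (2) are affine in $q$, so they need only be checked at $q=0$ and $q=1-\alpha$. Thus (2) and (5) are finitely many strict inequalities between continuous functions of the parameters, and they define an open set.

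To see that it is nonempty, take $\alpha=0.9$, $\beta=0.6$, $R=15$ and $C=13$. Then
$$2v=\begin{pmatrix}7.7-2q&4.5+2q\\-3.9+2q&-6.3-2q\end{pmatrix},\qquad 2\delta=q-0.05.$$
Condition (2) holds for all $q\in[0,0.1]$. Condition (5) holds for the prior under which $q$ is $0.04$ or $0.08$ with equal probability. ∎

## B Proofs for the Two Hypotheses Model

**Proof of Theorem 4.** A correct action pays between $\frac12$ and $1$. So an action is strictly dominant if it is more than twice as likely to be correct as the other. We find the unique equilibrium play under each contract.

*No-sharing and train-sharing.* Signal $b$ implies $t=0$. Given $a$, the odds for $t=0$ are $m:\kappa$ under either hypothesis. So Firm 2 always plays 0. Firm 1 knows that $t=0$ except in two cases. On $B$ under II, the odds for $t=0$ are $n:\kappa$, and it plays 0. On $A$ under I, action 1 earns $\kappa$ and action 0 earns $\ell/2$, so it plays 1.

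*Infer-sharing.* Firm 1 knows $t$ and plays it. Firm 2 then earns $\frac12$ whenever it is correct, so it plays the likelier label. By (4), $\pi_I<\kappa<m<1-\pi_I$. Hence
$$\pi_I\kappa<(1-\pi_I)m\qquad\text{and}\qquad\pi_Im<(1-\pi_I)\kappa.$$
So Firm 2 plays 0 on $Aa$, 1 on $Ba$, and 0 whenever $x=b$. It errs exactly when I holds and $x=a$.

*Full-sharing.* Both firms know $t$ and play it.

The resulting utilities are as follows.

| Contract | $2u_1-1$ under I | $2u_1-1$ under II | $2u_2-1$ |
|---|---|---|---|
| $ns$, $ts$ | $\kappa-\ell$ | $-\kappa$ | $\pi_I\ell-\kappa$ |
| $is$ | $\kappa+m$ | $0$ | $-\pi_I(\kappa+m)$ |
| $fs$ | $0$ | $0$ | $0$ |

The second row strictly exceeds the first in every column. For the last column, this is because $\pi_I(\kappa+m+\ell)<\pi_I<\kappa$. Since $\kappa>\ell$, the first column shows that $fs$ is not IR. By Lemma 1, $is$ is the only IRPO contract. ∎

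**Remark.** The proof in [2] takes $0.65<\pi_I<0.75$. Its parameters satisfy the other conditions of (4), so the first row of the table still applies. They are chosen so that Firm 2 always plays 0 under $is$ as well. Firm 2's entry under $is$ is then $-\kappa<\pi_I\ell-\kappa$, because it must now split the customers whom Firm 1 used to misclassify. So $is$ is not IR at those parameters, which is why we use a different region.
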